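# The complexity of stationary points in hyperparameter optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-based hyperparameter optimization comes with a modest guarantee: the iterates approach stationarity for the hold-out loss. We show that this guarantee is already hard to deliver for ridge regression with one penalty per feature, a nearly orthogonal design and a single hold-out sample. Finding an approximate stationary point is CLS-complete, that is, as hard as for an arbitrary smooth function on a box. Finding one that is no worse than the initial point is PLS-complete, and predicting where the HOAG algorithm ends is PSPACE-hard. We also give an unconditional example with $p$ features and a unique stationary point, in which every descent path moves one hyperparameter back and forth $2^{\Omega(p)}$ times before the loss is halved.

## 1 Introduction

Regularization parameters are usually chosen by minimizing a loss on held-out data. When there are many of them, the method of choice is gradient descent on that loss. The HOAG algorithm of Pedregosa (2016) does this with inexact gradients, and its gradient mapping tends to zero when the errors are summable. Its largest experiment tunes one $\ell_2$ penalty for each coefficient of a linear model.

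That paper leaves open the rate of convergence and the structure of the solutions. The standard analysis gives a number of iterations polynomial in $1/\varepsilon$, and for linear models one could hope for much more. The inner problem is strongly convex, and each penalty changes a single diagonal entry of its Hessian. For ridge regression, the tuning problem is even convex after a change of variables, as long as no coefficient changes sign (Proposition 6).

We show that this structure does not help in the worst case. Our contributions are the following:

- We embed any polynomial of fixed degree on a cube into the hold-out loss of ridge regression, without creating spurious stationary points.
- We determine the complexity of the tasks that HOAG solves. Unless every problem in CLS can be solved in polynomial time, no algorithm has a running time polynomial in the size of the data and in $\log(1/\varepsilon)$.
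- We construct a problem with a unique stationary point on which every method that follows a descent path takes exponentially many steps.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $[a]$ for the projection of $a\in\mathbb R$ onto $[-1,1]$. A point $y$ of a box $[l,r]^d$ is *$\eta$-stationary* for a function $q$ if, for every $i$,
$$
y_i<r-\eta\ \Rightarrow\ \partial_i q(y)\ge-\eta,\qquad y_i>l+\eta\ \Rightarrow\ \partial_i q(y)\le\eta .
$$
Equivalently, the gradient mapping with unit step has maximum norm at most $\eta$. *Stationary* means $0$-stationary. All inputs, including accuracies, are rational numbers written in binary.

### 1.1 Problem setting

An instance consists of a design matrix $M$ with $p$ columns, labels $b$, and one hold-out sample $(u,v)\in\mathbb R^p\times\mathbb R$. On the domain $\mathcal D=[-12,12]^p$ used by Pedregosa (2016), we consider
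$$
f(\lambda)=\big(u^TX(\lambda)-v\big)^2,\qquad X(\lambda)=\arg\min_x\ \|Mx-b\|^2+\sum_{j=1}^p e^{\lambda_j}x_j^2. \tag{HO}
$$
We study two tasks.

- **Stationary.** Given the data and $\varepsilon>0$, find an $\varepsilon$-stationary point of $f$ in $\mathcal D$.
- **Descent.** Given also an initial point $\lambda^1\in\mathcal D$, find an $\varepsilon$-stationary point $\lambda$ with $f(\lambda)\le f(\lambda^1)+\varepsilon$.

HOAG solves both. Let $L\ge1$ be a Lipschitz constant of $\nabla f$, and let $P_{\mathcal D}$ be the projection onto $\mathcal D$. The iteration is
$$
\lambda^{k+1}=P_{\mathcal D}\big(\lambda^k-(\nabla f(\lambda^k)+\xi_k)/L\big),
$$
where the error $\xi_k$ is controlled by the tolerance of the inner solvers. Put $s_k=\lambda^{k+1}-\lambda^k$. The projection gives $(\nabla f(\lambda^k)+\xi_k)^Ts_k\le-L\|s_k\|^2$, and hence
$$
f(\lambda^k+\theta s_k)\le f(\lambda^k)+\operatorname{diam}(\mathcal D)\,\|\xi_k\|-\tfrac{L\theta}{2}\|s_k\|^2\qquad(0\le\theta\le1). \tag{1}
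$$
Call a run *$\varepsilon$-accurate* if $\operatorname{diam}(\mathcal D)\sum_k\|\xi_k\|\le\varepsilon$. By (1), the polygonal path of such a run stays in $\{f\le f(\lambda^1)+\varepsilon\}$. An iterate that is not $\varepsilon$-stationary has $\|s_k\|\ge\varepsilon/(2L)$, so there are at most
$$
8L\,(f(\lambda^1)+\varepsilon)/\varepsilon^2 \tag{2}
$$
such iterates. For data with entries in $[-1,1]$, this is polynomial in the dimensions and in $1/\varepsilon$.

## 2 Embedding a polynomial in a hold-out loss

The obstacle to an embedding is that each hyperparameter is used only once. By the Sherman–Morrison formula, the prediction $u^TX(\lambda)$ is monotone in each $\lambda_j$. So a hyperparameter cannot be squared or copied directly. We work around this in four steps.

**(i) Networks.** A *network* with parameters $t\in[-1,1]^p$ is a sequence of gates
$$
x_j=t_j\,\ell_j(x_1,\dots,x_{j-1}),\qquad j=1,\dots,p,
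$$
with an output $F(t)=\ell_{p+1}(x_1,\dots,x_p)$. Here each $\ell_j$ is affine with rational coefficients. Every parameter appears in exactly one gate.

**(ii) Chains.** A *chain* encodes a number and its square using $n$ parameters. Put $\sigma_{n+1}=c_{n+1}=0$ and, for $j=n,\dots,1$,
$$
m_j=\frac{1+\sigma_{j+1}}2,\qquad \sigma_j=t_jm_j,\qquad c_j=\frac{1+2\sigma_{j+1}+c_{j+1}}4 .
$$
By induction, $|\sigma_j|\le1-2^{j-1-n}$ and $2^{j-1-n}\le m_j\le1$. The chain has *value* $\sigma=\sigma_1$ and *cost* $c=c_1$. Since $c_j-\sigma_j^2=m_j^2-\sigma_j^2+\frac14(c_{j+1}-\sigma_{j+1}^2)$, its *gap* is
$$
\gamma:=c-\sigma^2=\sum_{j=1}^n4^{1-j}(m_j^2-\sigma_j^2)\ \ge0. \tag{3}
$$

A chain can be placed in a network in two ways. Let $A$ and $a$ be affine functions of earlier gates.

- In the *forward form*, the gates are $A\sigma_j=t_j(A+A\sigma_{j+1})/2$ for $j=n,\dots,1$. Both $A\sigma$ and $Ac$ are then affine in the gates.
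- In the *backward form*, the gates are $t_ja_j$ for $j=1,\dots,n$, where $a_1=a$ and $a_{j+1}=2t_ja_j-A$. Then $Ac-2a\sigma$ is affine in the gates, because
$$
Ac_j-2a_j\sigma_j=\tfrac14A-t_ja_j+\tfrac14\big(Ac_{j+1}-2a_{j+1}\sigma_{j+1}\big). \tag{4}
$$

**(iii) Copies.** Write a given polynomial on $[-1,1]^d$ as
$$
q(y)=q_0+\sum_\mu q_\mu\prod_{o\in\mu}(2+y_{i(o)}).
$$
Each monomial $\mu$ is an ordered list of its own *occurrences* $o$ of variables $i(o)$. By allowing zero coefficients, we may assume that every variable occurs.

Give each occurrence a chain $(\sigma^o,c^o,\gamma^o)$ and each variable a chain $(y_i,c^i,\gamma^i)$. Let $\hat q$ be the expression for $q$ with $\sigma^o$ in place of $y_{i(o)}$. Let $\alpha_o\ge1$ be the product of the factors $2+\sigma^{o'}$ that precede $o$ in its monomial. For a large $K$, define
$$
F=C+\hat q+K\sum_o\alpha_oE_o, \tag{5}
$$
$$
E_o=c^o-2\sigma^oy_{i(o)}+c^{i(o)}=\gamma^o+\gamma^{i(o)}+(\sigma^o-y_{i(o)})^2 .
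$$
The constant $C$ is chosen so that $C+\hat q\ge2$ everywhere.

The function $F$ is the output of a network. First place the occurrence chains in forward form, in order, with $A=\alpha_o$. The next weight in the monomial is $2\alpha_o+\alpha_o\sigma^o$, which is affine in the gates, and so is $\hat q$. Then place the chain of each variable $i$ in backward form, with
$$
A=\sum_{i(o)=i}\alpha_o,\qquad a=\sum_{i(o)=i}\alpha_o\sigma^o .
$$
The weights $\alpha_o$ in (5) are what allow a single chain both to multiply a signal and to be tied to its variable.

**(iv) Data.** A network is a triangular linear system with a variable diagonal, whereas the normal equations are symmetric. We put the features on geometrically decreasing scales, so that one triangle of the normal equations becomes negligible. Lemma 7 gives the details.

### 2.1 Related work

**Bilevel optimization.** Grazzi et al. (2020) bound the cost of a hypergradient, and Ji and Liang (2023) prove lower bounds for a class of gradient-based methods. Bolte et al. (2025) prove hardness of the global solution of polynomial bilevel programs. Global questions about linear systems with interval coefficients have long been known to be NP-hard (Poljak and Rohn, 1993). With a single ridge parameter, the cross-validation loss need not be quasiconvex (Stephenson et al., 2021), but the hold-out loss can be minimized in polynomial time (Sharma, 2026). We know of no earlier computational hardness result for the stationary points of (HO).

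**Complexity of stationary points.** PLS is the class of discrete local search problems (Johnson et al., 1988), PPAD that of approximate Brouwer fixed points, and CLS that of continuous local search (Daskalakis and Papadimitriou, 2011). CLS is hard under cryptographic assumptions (Hubáček and Yogev, 2017).

Fearnley et al. (2023) proved CLS-completeness of finding stationary points of smooth functions given by circuits. This was extended to polynomials of degree five by Babichenko and Rubinstein (2021), who also use imitation gadgets to obtain multilinear potentials, and then to quadratics by Fearnley et al. (2024). The unconstrained problem for general smooth functions is PLS-complete (Hollender and Zampetakis, 2023). See also arXiv:2612.45146 on gradient descent for objectives built from circuits. PSPACE-hardness of predicting a local search goes back to Papadimitriou et al. (1990).

**Origin of the gadgets.** The backward form of a chain is the squaring network of Yarotsky (2017), with each absolute value replaced by a free multiplier. The forward form parametrizes a deformed cube, in the tradition of Klee and Minty (1972) and Ben-Tal and Nemirovski (2001). Exponentially long paths are known for Nesterov's Chebyshev–Rosenbrock function (Jarre, 2013) and for the Lasso path (Mairal and Yu, 2012). Our proof of Theorem 3 uses the write-and-erase idea of Bennett (1973) and the solution graphs studied by Gopalan et al. (2009).

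## 3 Analysis

We rely on three known facts.

- **(F1)** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2023). Finding a stationary point of a quadratic polynomial on a cube is CLS-complete (Fearnley et al., 2024).
- **(F2)** Given Boolean circuits $S$, from bit strings to strings of the same length, and $V$, from strings to nonnegative integers, finding $x$ with $V(S(x))\ge V(x)$ is PLS-complete (Johnson et al., 1988; Daskalakis and Papadimitriou, 2011).
- **(F3)** Let $T$ be a self-map of a box that can be evaluated to $k$ bits in polynomial time and has a Lipschitz constant of polynomial bit length. Finding $y$ with $\|T(y)-y\|_\infty\le\varepsilon$ is in PPAD (Etessami and Yannakakis, 2010).

Completeness below means polynomial-time equivalence to a complete problem. We first state the properties of the embedding and then derive their consequences. All proofs are in Appendix A.

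**Theorem 1 (Embedding).** *Fix a bound on the degree. Given a polynomial $q$ on $[-1,1]^d$, a point $y^1$ of this cube and $\eta\in(0,1)$, one can compute in polynomial time an instance of (HO), a vertex $\lambda^1$ of $\mathcal D$ and a number $\varepsilon>0$ with the following properties. The matrix $M$ is square, $\|M-I\|\le\eta$, and all entries of the data lie in $[-1,1]$. There is a continuous map $Y:\mathcal D\to[-1,1]^d$, computable to $k$ bits in polynomial time, such that:*

*(a) If $\lambda$ is $\varepsilon$-stationary for $f$, then $Y(\lambda)$ is $\eta$-stationary for $q$.*

*(b) $\|Y(\lambda^1)-y^1\|_\infty\le\eta$, and $f(\lambda)\le f(\lambda^1)+\varepsilon$ implies $q(Y(\lambda))\le q(y^1)+\eta$.*

*(c) Each $Y_i(\lambda)$ has the sign of one designated coordinate of $\lambda$.*

Combined with (F1), this gives the main result.

**Theorem 2 (Stationarity).** *Stationary is CLS-complete.*

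Hence the polynomial dependence on $1/\varepsilon$ in (2) cannot be made polylogarithmic by any algorithm, unless all of CLS is solvable in polynomial time. This covers second-order methods, exact inner solvers and algorithms that inspect the data directly.

HOAG also keeps the loss essentially below its initial value, and this places it in a class believed to be larger.

**Theorem 3 (Descent).** *Descent is PLS-complete. Moreover, for every language in PSPACE, one can map each input in polynomial time to an instance of Descent and an index $j$ with the following property. Every $\varepsilon$-stationary point in the connected component of $\lambda^1$ in $\{f\le f(\lambda^1)+\varepsilon\}$ has $\lambda_j>0$ if the input is in the language, and $\lambda_j<0$ otherwise.*

By (1) and (2), the sign of $\lambda_j^k$ is eventually constant in every $\varepsilon$-accurate run of HOAG on these instances. Determining that sign is PSPACE-hard.

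Both theorems hold with bounded data and with $\|M-I\|$ below any prescribed positive bound. They also carry over to two other common models, the first of which is the binary version of the model in Pedregosa's MNIST experiment.

**Corollary 4.** *The hardness statements of Theorems 2 and 3 hold, still with one hold-out sample, for:*

*(a) logistic regression with the penalty $\sum_je^{\lambda_j}x_j^2$ and the logistic hold-out loss;*

*(b) ridge regression with the fixed penalty $\|x\|^2$ and a weight $e^{\lambda_i}$ on each training sample.*

## 4 An explicit example

The next result needs no complexity assumption. It shows that descent can be slow even when there are no spurious stationary points. The network has just two chains.

**Theorem 5 (A long valley).** *For every $k\ge9$ one can construct, in time polynomial in $k$, an instance of (HO) with $p=6k$ features and $p$ training samples, and a vertex $\lambda^1$ of $\mathcal D$, such that:*

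*(a) $f$ has exactly one stationary point in $\mathcal D$, and $\min f<f(\lambda^1)/20$.*

*(b) Let a continuous path in $\mathcal D$ start at $\lambda^1$, stay in $\{f\le2f(\lambda^1)\}$ and reach $\{f\le f(\lambda^1)/2\}$. Then one of its coordinates makes at least $2^{p/6-3}$ alternating visits to $[1,12]$ and $[-12,-1]$.*

Each coordinate is monotone along a segment. An $f(\lambda^1)$-accurate run of HOAG therefore needs at least $2^{p/6-3}-1$ iterations to halve the loss. The same holds for any directions and step sizes whose segments never double the initial loss.

Finally, we identify the source of the difficulty. The following is a consequence of the classical description of the solution set of an interval linear system (Oettli and Prager, 1964).

**Proposition 6 (Convexity within an orthant).** *The intersection of $X(\mathcal D)$ with any closed orthant is a convex polytope. Let $g$ be convex and differentiable, and let $\lambda^*$ be stationary for $g\circ X$, with no zero entry in $X(\lambda^*)$. Then $\lambda^*$ minimizes $g\circ X$ among all $\lambda\in\mathcal D$ for which $X(\lambda)$ lies in the same orthant.*

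In particular, if no coefficient vanishes on $\mathcal D$, then every stationary point is a global minimizer and (HO) is a convex quadratic program in $x$.

## 5 Discussion and future work

Our results concern **high accuracy**. By (2), this is unavoidable for bounded data. The instances also use features on very different scales, and we do not know whether hardness survives a small random perturbation of the data.

The **number of hyperparameters** grows in our reductions. It would be interesting to know whether a fixed number of penalties suffices for logistic regression, whose hold-out loss is not a rational function of the penalties.

The path in Theorem 5 starts at a vertex and is continuous. The theorem says nothing about **other initializations**, or about step size rules that jump across regions of high loss, as the adaptive rule of Pedregosa (2016) may do. Theorem 2 applies to these methods as well, but only under a complexity assumption.

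## Appendix A. Analysis

### From networks to data

Let $\kappa=\tanh6$ and $t_j(\lambda)=\tanh(\lambda_j/2)/\kappa$. This maps $\mathcal D$ onto $[-1,1]^p$, with $10^{-5}\le dt_j/d\lambda_j\le1$.

**Lemma 7.** *Given a network with output $F\ge2$ and a number $\eta\in(0,1)$, one can compute in polynomial time an instance of (HO) with $M$ square, $\|M-I\|\le\eta$ and $f(\lambda)=\tilde F(t(\lambda))^2$. The function $\tilde F$ and its first partial derivatives are within $\eta/2$ of those of $F$ on the cube. If $\lambda$ is $10^{-5}\eta$-stationary for $f$, then $t(\lambda)$ is $\eta$-stationary for $F$.*

*Proof.* **Part (i): a triangular system.** The function $F$ and its derivatives up to order two are bounded by $2^{\mathrm{poly}}$ on $[-2,2]^p$. We can therefore choose a rational $\hat\kappa$ of polynomial bit length, close to $\kappa$, such that $\hat F(t)=F(\kappa t/\hat\kappa)$ and its first partial derivatives are within $\eta/4$ of those of $F$.

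Put $w_j=1/(1+e^{\lambda_j})$, so that $\kappa t_j=1-2w_j$. The gates of $\hat F$ are
$$
x_j=(\ell_j-2z_j)/\hat\kappa,\qquad z_j=w_j\ell_j .
$$
By successive substitution, each $\ell_j$ is affine in $z_1,\dots,z_{j-1}$. This amounts to inverting a rational unit triangular matrix, which takes polynomial time. We obtain a strictly lower triangular $N$, vectors $\beta,\omega$ and a scalar $v$ such that
$$
(I-N+\operatorname{diag}e^\lambda)z=\beta,\qquad \hat F=\omega^Tz-v. \tag{6}
$$
With $W=\operatorname{diag}w$, the inverse of the matrix in (6) is $\sum_{k<p}(WN)^kW$. Its norm is at most $2^{\mathrm{poly}}$ on $\mathcal D$.

**Part (ii): symmetrization.** For a small $\delta>0$, let $R=\operatorname{diag}(\delta,\delta^2,\dots,\delta^p)$ and set
$$
M=R(I-N)R^{-1},\qquad b=R\beta,\qquad u=R^{-1}\omega .
$$
For $i>j$ we have $M_{ij}=-\delta^{i-j}N_{ij}$. Also $R^{-1}M^TR=I-U$, where $U$ is strictly upper triangular with $U_{ji}=\delta^{2(i-j)}N_{ij}$. After the substitution $X(\lambda)=R\tilde z$, the normal equations and the residual become
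$$
\big((I-U)(I-N)+\operatorname{diag}e^\lambda\big)\tilde z=(I-U)\beta,\qquad \tilde F:=u^TX(\lambda)-v=\omega^T\tilde z-v .
$$
This is (6) with the matrix and right-hand side perturbed by at most $\delta^22^{\mathrm{poly}}$. For small $\delta$, the two inverses and the two solutions then differ by at most $\delta^22^{\mathrm{poly}}$.

In either system, the derivative of the solution with respect to $\lambda_j$ is $-e^{\lambda_j}$ times its $j$-th entry times the $j$-th column of the inverse. So the derivatives obey a bound of the same form. A choice $\delta=2^{-\mathrm{poly}}$ gives the required approximation and $\|M-I\|\le\eta$.

The last claim follows from $\partial f/\partial\lambda_j=2\tilde F\,\partial_j\tilde F\;dt_j/d\lambda_j$, from $\tilde F\ge1$, and from the bounds on $dt_j/d\lambda_j$. ∎

### Chains have no spurious stationary points

Put $\eta_n=8^{-n}/4$.

**Lemma 8.** *Let $\alpha\ge1$ and $|a|\le2$ be constants. If $t\in[-1,1]^n$ is $\eta_n$-stationary for $\alpha(c-2a\sigma)$, then*
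$$
|\sigma-[a]|\le2^{1-n},\qquad \gamma\le2^{4-n}.
$$
*For every rational $a\in[-1,1]$, one can compute a vertex $t$ with $\gamma=0$ and $|\sigma-a|\le2^{1-n}$.*

*Proof.* Use the backward form with $A=1$. The number $a_j$ depends only on $t_1,\dots,t_{j-1}$, while $c_j$ and $m_j$ depend only on $t_{j+1},\dots,t_n$. Applying (4) for the indices below $j$ gives
$$
\frac{\partial}{\partial t_j}(c-2a\sigma)=-2\cdot4^{1-j}a_jm_j. \tag{7}
$$

We first bound $r_j=|a_j|-t_ja_j\ge0$. If $a_j=0$, then $r_j=0$. Otherwise stationarity leaves two cases.

- If $t_j$ is within $\eta_n$ of $\operatorname{sign}a_j$, then $r_j\le\eta_n|a_j|\le4^n\eta_n$, because $|a_j|+1\le3\cdot2^{j-1}$.
- If $2\cdot4^{1-j}|a_j|m_j\le\eta_n$, then $r_j\le2|a_j|\le4^n\eta_n$, because $m_j\ge2^{j-1-n}$.

Thus $r_j\le r:=2^{-n}/4$ for all $j$.

Let $\Delta_j=|\sigma_j-[a_j]|$. The number $(1+[a_{j+1}])/2$ is the projection of $t_ja_j$ onto $[0,1]$, so it is within $r$ of $|[a_j]|$. Hence
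$$
\big|m_j-|[a_j]|\big|\le\Delta_{j+1}/2+r. \tag{8}
$$
Also $\big|t_j|[a_j]|-[a_j]\big|\le r_j$. Since $\sigma_j=t_jm_j$, we get $\Delta_j\le\Delta_{j+1}/2+2r$. Starting from $\Delta_{n+1}\le1$, induction gives
$$
\Delta_j\le2^{j-1-n}+4r\le2^{j-n}.
$$
The case $j=1$ is the first bound.

The right-hand side of (8) is at most $2^{j-1-n}+3r\le2^{j-n}$. Therefore $m_j-|\sigma_j|\le2^{j+1-n}$ and $m_j^2-\sigma_j^2\le2^{j+2-n}$. Summing in (3) gives $\gamma\le2^{4-n}$.

For the last claim, choose $t_j\in\{-1,1\}$ successively so that $t_ja_j=|a_j|$. This vertex is stationary by (7), and its gap is zero by (3). ∎

### Proof of Theorem 1

In this proof, the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}}$ in the size of $q$, and do not depend on $K$, $n$ or $\eta$. We take $K$ of polynomial bit length and so large that every $O(1/K)$ term below is smaller than $\eta$. We take $n=\lceil2\log_2K\rceil$.

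Apply Lemma 7 to the network (5) with accuracy $\eta_n$, and put $\varepsilon=10^{-5}\eta_n$. Let $Y(\lambda)=y$ be the vector of values of the variable chains at $t(\lambda)$. The value of a chain is $t_1m_1$ with $m_1>0$, which proves (c).

**Part (i): stationarity.** Let $\lambda$ be $\varepsilon$-stationary, so that $t(\lambda)$ is $\eta_n$-stationary for $F$. We apply Lemma 8 to each chain, with the other chains fixed.

As a function of the chain of variable $i$, $F$ equals $KA(c^i-2\bar\sigma y_i)$ plus a constant. Here $A=\sum_{i(o)=i}\alpha_o\ge1$, and $\bar\sigma\in[-1,1]$ is the mean of the corresponding $\sigma^o$ with weights $\alpha_o$. Lemma 8 gives
$$
\gamma^i=O(K^{-2}),\qquad \sum_{i(o)=i}\alpha_o(\sigma^o-y_i)=O(K^{-2}). \tag{9}
$$

As a function of the chain of occurrence $o$, $F$ equals $K\alpha_o(c^o-2a^o\sigma^o)$ plus a constant, where
$$
a^o=y_{i(o)}-\frac{g_o+h_o}{2K\alpha_o},\qquad g_o=\frac{\partial\hat q}{\partial\sigma^o},\qquad h_o=K\sum_{o'>o}\frac{\alpha_{o'}}{2+\sigma^o}E_{o'}.
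$$
The sum runs over the later occurrences in the same monomial. None of $\alpha_o$, $g_o$, $h_o$ depends on the chain of $o$.

We claim that $E_o=O(K^{-2})$, and argue backwards along each monomial. If the claim holds for the later occurrences, then $h_o=O(1/K)$. So $a^o=y_{i(o)}+O(1/K)$, and in particular $|a^o|\le2$. Lemma 8 gives
$$
\gamma^o=O(K^{-2}),\qquad \sigma^o=[a^o]+O(K^{-2})=y_{i(o)}+O(1/K).
$$
Together with (9), this proves the claim for $o$. The number of induction steps is bounded by the degree, so the constants remain $2^{\mathrm{poly}}$. It follows that
$$
\sum_{i(o)=i}g_o=\partial_iq(y)+O(1/K).
$$

Suppose that $y_i<1-\eta$. Every occurrence of $i$ then has $a^o\le1$, so $[a^o]\ge a^o$ and
$$
2K\alpha_o(\sigma^o-y_i)\ge-g_o-O(1/K).
$$
Summing over these occurrences and using (9) gives $\partial_iq(y)\ge-O(1/K)\ge-\eta$. The case $y_i>-1+\eta$ is symmetric. This proves (a).

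**Part (ii): values.** At every point of the cube,
$$
F\ge C+q(y)+\sum_o\Big(K(\sigma^o-y_{i(o)})^2-O(1)\,|\sigma^o-y_{i(o)}|\Big)\ge C+q(y)-O(1/K).
$$
For each $i$, take the vertex given by Lemma 8 for $a=y_i^1$. Use it for the chain of $i$ and for all occurrences of $i$. This defines $\lambda^1$. There every $E_o$ vanishes, $\|y-y^1\|_\infty\le2^{1-n}$, and $F=C+q(y^1)+O(K^{-2})$.

Since $\tilde F\ge1$, the inequality $f(\lambda)\le f(\lambda^1)+\varepsilon$ implies $F(t(\lambda))\le F(t(\lambda^1))+\varepsilon+\eta_n$. This proves (b).

Finally, divide $b$ and $u$ by a large integer $Z$, $v$ by $Z^2$, and $\varepsilon$ by $Z^4$. This divides $f$ by $Z^4$, preserves (a)–(c), and puts all the data in $[-1,1]$. ∎

### Proof of Theorem 2

**Membership.** On $\mathcal D$ we have $M^TM+\operatorname{diag}e^\lambda\succeq e^{-12}I$. So $f$ and $\nabla f$ can be evaluated to $k$ bits in polynomial time, and $L$ and $\max f$ are at most $2^{\mathrm{poly}}$. Fact (F3), applied to $\lambda\mapsto P_{\mathcal D}(\lambda-\nabla f(\lambda))$, puts Stationary in PPAD.

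From a point that is not $\varepsilon$-stationary, an exact projected gradient step of size $1/L$ lowers $f$ by at least $\varepsilon^2/(2L)$. Take a grid of mesh $2^{-\mathrm{poly}}$, use a rounded value of $f$ as the cost, and use the rounded step as the neighbor. With sufficiently fine rounding, every local optimum is $\varepsilon$-stationary. For Descent, any point whose cost exceeds that of the rounded initial point gets that initial point as its neighbor instead. Both tasks are thus in PLS, and Stationary is in CLS by (F1).

**Hardness.** Let $q$ be a quadratic on $[-1,1]^d$, and apply Theorem 1. From an $\varepsilon$-stationary $\lambda$, compute a rational approximation $y$ of $Y(\lambda)$ that is $2\eta$-stationary for $q$. For each $i$, this point satisfies, up to $2\eta$, one inequality from each of the pairs
$$
\{y_i\ge1,\ \ \partial_iq(y)\ge0\},\qquad\{y_i\le-1,\ \ \partial_iq(y)\le0\}.
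$$
The selected inequalities are linear, so minimizing their largest violation over the cube is a linear program. Its value is either zero or at least $2^{-\mathrm{poly}}$, with a polynomial in the size of $q$ alone. If $2\eta$ is chosen below this threshold, the program returns an exact stationary point of $q$. Fact (F1) completes the proof. ∎

### Proof of Theorem 3

Membership in PLS was shown above. For hardness, let $S,V$ be as in (F2), and call $x$ *improvable* if $V(S(x))<V(x)$.

**Part (i): a forest in the hypercube.** Take a circuit of fan-in two that computes $S(x)$, $V(x)$ and whether $x$ is improvable. The *record* of $x$ lists the values of its $m$ nodes in topological order, inputs first.

A configuration consists of two tapes of $m$ cells and two phase bits. Each cell uses two bits: $00$ is blank, $10$ and $01$ encode the values $0$ and $1$, and $11$ is forbidden. The phases $00,01,11,10$ mean, in this cyclic order,
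$$
(\text{tape 1, erase}),\quad(\text{tape 1, write}),\quad(\text{tape 2, erase}),\quad(\text{tape 2, write}).
$$
The tape named by the phase is *current*. A configuration is *valid* if the current tape holds the full record of some $x$, and the other tape satisfies the following condition.

- In a write phase, $x$ is improvable, and the other tape holds a prefix of the record of $S(x)$, followed by blanks.
- In an erase phase, the nonblank cells of the other tape form a suffix. If that tape is full, it holds the record of an improvable $x'$ with $S(x')=x$.

Validity is a conjunction of polynomially many constraints on a bounded number of bits each. (A suffix is full exactly when the first cell is nonblank.) The number of violated constraints is therefore an explicit multilinear polynomial $\Pi$ of bounded degree on $\{0,1\}^d$.

Each valid configuration has at most one *move*. In a write phase, write the next cell, or advance the phase if the other tape is full. In an erase phase, blank the first nonblank cell of the other tape, or advance the phase if that tape is empty and $x$ is improvable. A move flips one bit and preserves validity. A valid configuration without a move is a *sink*, and its current $x$ is not improvable.

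Conversely, any two valid configurations that differ in one bit are related by a move:

- A tape bit can only change the length of the prefix or suffix by one.
- A phase bit that changes the current tape requires both tapes to be full. This is the move that ends a write phase.
- A phase bit that keeps the current tape requires the nonblank cells of the other tape to be both a prefix and a suffix. If that tape is empty, this is the move that ends an erase phase. It cannot be full, since that would give improvable $x,x'$ with $S(x)=x'$ and $S(x')=x$.

Let $l$ be the number of nonblank cells on the other tape, and define
$$
\varphi=(2m+2)V(x)+\begin{cases}m+1+l&\text{in an erase phase,}\\ m-l&\text{in a write phase.}\end{cases}
$$
Reading $V(x)$ from the current tape makes $\varphi$ a multilinear polynomial of degree at most three. Every move lowers it by at least one.

Consider the graph induced by the hypercube on the valid configurations. Each vertex has at most one neighbor with smaller $\varphi$, and none with equal $\varphi$. So this graph is a forest with one sink in each component. In particular, no square of the hypercube has four valid vertices.

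**Part (ii): stationary points of low value are near sinks.** Consider $q=\varphi+J\Pi$ on $[0,1]^d$. Let $B\ge1$ bound $|\varphi|$ and all partial derivatives of $\varphi$ and $\Pi$ up to order three. Put
$$
\tau=\frac1{2dB},\qquad \rho=\frac{2^d(2B+1)}J .
$$
Choose $J$, and then $\eta$, of polynomial bit length so that
$$
dB\sqrt\rho\le\tau/2,\qquad J\tau\ge2B+2,\qquad (J+1)dB\eta\le1/4 .
$$
By the last condition, changing each coordinate by at most $\eta$ changes each partial derivative of $q$ by at most $1/4$.

Let $y^1$ be a valid vertex, and let $y$ satisfy $q(y)\le q(y^1)+\eta$. Then $\Pi(y)\le2^{-d}\rho$. Reflect coordinates so that a vertex nearest to $y$ is the origin. Then $y\in[0,1/2]^d$.

By multilinearity, $\Pi(y)$ is the mean of $\Pi$ under independent rounding of the coordinates. Each invalid vertex, with support $T$, therefore satisfies $\prod_{i\in T}y_i\le\rho$. Since $\rho<1$, the origin is valid. Since there are no valid squares, $y_iy_j\le\rho$ for all $i\ne j$.

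Now suppose that $y$ is also $\eta$-stationary. We show that the origin is a sink. Let $\mathbf e_i$ denote the unit vectors, and suppose that $y_1$ is the largest coordinate.

*Case 1: $y_1\ge\tau$.* Then $\mathbf e_1$ is valid, and $y_j\le\sqrt\rho$ for $j\ne1$. For such $j$,
$$
\partial_j\Pi(y_1\mathbf e_1)=(1-y_1)\Pi(\mathbf e_j)+y_1\Pi(\mathbf e_1+\mathbf e_j)\ge\tau .
$$
Thus $\partial_jq(y)\ge J\tau/2-B\ge1$, which forces $y_j\le\eta$. Consequently $\partial_1q(y)$ is within $1/4$ of $\varphi(\mathbf e_1)-\varphi(0)$, whose absolute value is at least one. Since $\eta<y_1<1-\eta$, this contradicts stationarity.

*Case 2: $y_1<\tau$.* Let $\mathcal I$ be the set of $i$ for which $\mathbf e_i$ is valid. For $j\notin\mathcal I$ we have $\partial_j\Pi(y)\ge1-dB\tau=1/2$, which again forces $y_j\le\eta$. Let $y'$ be $y$ with these coordinates set to zero.

For $i\in\mathcal I$, put $s=\sum_{j\in\mathcal I\setminus\{i\}}y_j\le1/(2B)$. The function $\partial_i\Pi$ does not depend on $y_i$ and vanishes at the origin. There its derivative in each direction $j\in\mathcal I\setminus\{i\}$ is $\Pi(\mathbf e_i+\mathbf e_j)\ge1$. Taylor's formula gives
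$$
\partial_i\Pi(y')\ge s-Bs^2/2\ge0 .
$$
If the move goes from $\mathbf e_i$ to the origin, then $\partial_i\varphi(y')\ge1/2$. Hence $\partial_iq(y)\ge1/4>\eta$, and $y_i\le\eta$.

Suppose that the origin had a move, to $\mathbf e_k$. We have shown that all coordinates other than $y_k$ are at most $\eta$. So $\partial_kq(y)\le-3/4$, although $y_k<1-\eta$. This contradicts stationarity, and the origin is a sink.

**Part (iii): the reductions.** Let $y^1$ be the configuration in phase (tape 1, erase), with the record of some $x^1$ on tape 1 and with tape 2 empty. Rescale $q$ to $[-1,1]^d$ and apply Theorem 1 with accuracy $\eta/2$. By Part (ii), for any solution $\lambda$ of Descent, $Y(\lambda)$ rounds to a sink. This sink can be read from the signs of $\lambda$, and it contains an $x$ that is not improvable. So Descent is PLS-hard.

Let $\mathcal C$ be the component of $\lambda^1$ in $\{f\le f(\lambda^1)+\varepsilon\}$. For $\lambda\in\mathcal C$, the vertices nearest to $Y(\lambda)$ are the vertices of a face of the cube. They are all valid by Part (ii), so they lie in one tree of the forest. This partitions $\mathcal C$ into finitely many disjoint closed sets, one for each tree. By connectedness, only the tree of $y^1$ occurs. Every $\varepsilon$-stationary point of $\mathcal C$ therefore encodes the first string in $x^1,S(x^1),S(S(x^1)),\dots$ that is not improvable.

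Finally, let $x$ consist of a counter, a configuration of a polynomial-space machine and an acceptance bit. Let $V$ be the counter. While it is positive, $S$ decreases it and performs one step of the machine, idling once the machine has halted. At zero, $S(x)=x$. Start the counter at an even number, of polynomial bit length, that exceeds the running time.

At the sink, tape 1 is current and holds the final configuration. One designated bit of that tape equals $1$ exactly when the machine accepts. By Theorem 1(c), this bit is given by the sign of one hyperparameter. ∎

### Proof of Corollary 4

Let $(M,b,u,v)$ be the data given by Lemma 7.

**(a)** Let $\psi(z)=\log(1+e^{-z})$ and let $\tau>0$ be small. Include each row of $2M$ twice, once with each label. Add one sample with features $4\tau M^Tb$ and label $+1$. Take $u$, with label $-1$, as the hold-out sample.

Write the inner solution as $\tau\zeta$. Strong convexity gives $\|\zeta\|\le e^{12}\|M^Tb\|$. The derivative of $\psi(z)+\psi(-z)$ is $\tanh(z/2)$. So the optimality condition, divided by $2\tau$, is
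$$
\tau^{-1}M^T\tanh(\tau M\zeta)+(\operatorname{diag}e^\lambda)\,\zeta+2\psi'(4\tau^2b^TM\zeta)\,M^Tb=0 .
$$
Since $\psi'(0)=-1/2$, this equation and its Jacobian in $\zeta$ differ by $O(\tau^2)$ from those of the ridge normal equations, with constants at most $2^{\mathrm{poly}}$. Hence $\zeta=X(\lambda)+O(\tau^2)$, and implicit differentiation gives the same estimate for the first derivatives in $\lambda$. The hold-out loss is therefore
$$
\psi(-\tau u^T\zeta)=\log2+\tfrac\tau2\big(\tilde F(t(\lambda))+v\big)+O(\tau^2),
$$
again together with its first derivatives.

For $\tau=2^{-\mathrm{poly}}$, an increasing affine function of this loss thus approximates $F$ and its first derivatives to the required accuracy. The proof of Theorem 1(a)–(c) applies with $\varepsilon$ replaced by a small constant multiple of $\tau\varepsilon$. The hardness proofs use only these three properties.

**(b)** With design $Z$, labels $b'$ and sample weights $e^{\lambda_i}$, the inner solution is $Z^T(ZZ^T+\operatorname{diag}e^{-\lambda})^{-1}b'$. Take $Z=M^T$, $b'=M^Tb$ and the hold-out sample $(M^{-T}u,v)$. The hold-out loss is then exactly $f(-\lambda)$. The change of sign is harmless, because PSPACE is closed under complement. ∎

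### Proof of Theorem 5

Let $n=3k$ and $\theta=2^{2-n}$. Take two chains $(\sigma,c,\gamma)$ and $(\sigma',c',\gamma')$ of length $n$, and set
$$
F=6+\frac{c+c'-2\sigma\sigma'}\theta-2(\sigma+\sigma')=6+\frac{\gamma+\gamma'+(\sigma-\sigma')^2}\theta-2(\sigma+\sigma')\ \ge2 .
$$
This is the output of a network. The first chain is in forward form with $A=1$, and the second is in backward form with $A=1$ and $a=\sigma+\theta$. Apply Lemma 7 with accuracy $\eta_n$.

Let $\lambda^1$ correspond to $t=(-1,1,\dots,1)$ in both chains. There $\sigma=\sigma'=-1+2^{-n}$ and $F=10-2^{2-n}$, so $99\le f(\lambda^1)\le100$.

**Part (i): uniqueness.** At a stationary point of $f$, Lemma 8 with $\alpha=1/\theta$ gives
$$
|\sigma-[\sigma'+\theta]|\le\theta/2,\qquad|\sigma'-[\sigma+\theta]|\le\theta/2 .
$$
By symmetry, assume that $\sigma\le\sigma'$. If $\sigma'+\theta\le1$, the first inequality gives $\sigma>\sigma'$, a contradiction. So $\sigma'+\theta>1$ and $\sigma\ge1-\theta/2$. Both chains therefore have $a\ge1$.

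If $a_j\ge1$, then (7) gives $\partial_jF\le-4^{-n}$. So $\partial_j\tilde F<0$, and stationarity forces $t_j=1$. Then $a_{j+1}=2a_j-1\ge1$. By induction, all parameters equal one.

This is the only possible stationary point, so it is the minimizer. There $F=2+2^{2-n}$ and $f<4.1$, which proves (a).

**Part (ii): oscillation.** Along the path, $f\le200$. Hence $F\le15$ and $\gamma,\gamma'\le13\theta$. At its end, $f\le50$, so $F\le8$ and $\sigma+\sigma'\ge-1$. One of the two values, say $\sigma$, therefore passes through all of $[-1+2^{-n},-1/2]$.

Let $T(z)=2|z|-1$. Then
$$
|\sigma_{j+1}-T(\sigma_j)|=2(m_j-|\sigma_j|)\le2\sqrt{m_j^2-\sigma_j^2}.
$$
The map $T$ is 2-Lipschitz. By (3) and the Cauchy–Schwarz inequality,
$$
|\sigma_k-T^{k-1}(\sigma)|\le2^{k-1}\sum_{j<k}2^{1-j}\sqrt{m_j^2-\sigma_j^2}\le2^{k-1}\sqrt{k\gamma}\le\frac12\sqrt{\frac{52k}{2^k}}\le\frac12,
$$
where the last step uses $k\ge9$.

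The iterate $T^{k-1}$ takes the values $-1$ and $1$ alternately at the points $-1+i\,2^{2-k}$, $i=1,\dots,2^{k-3}$. At the first times when $\sigma$ reaches these points, $\sigma_k$ is therefore alternately at most $-1/2$ and at least $1/2$. The same holds for $t_k=\sigma_k/m_k$, since $0<m_k\le1$. Finally, $|t_k|\ge1/2$ implies that the corresponding hyperparameter has absolute value at least one. This proves (b). ∎

### Proof of Proposition 6

Let $r(x)=M^T(b-Mx)$. Then $x=X(\lambda)$ if and only if $r_j(x)=e^{\lambda_j}x_j$ for every $j$. In the orthant with signs $\varsigma_j\in\{-1,1\}$, the compact set $X(\mathcal D)$ is therefore given by the linear inequalities
$$
e^{-12}\varsigma_jx_j\le\varsigma_jr_j(x)\le e^{12}\varsigma_jx_j,\qquad j=1,\dots,p .
$$

Let $x^*=X(\lambda^*)$ have no zero entry, and let $x$ be another point of its polytope. Near $x^*$, the formula $\lambda_j=\log(r_j(x)/x_j)$ lifts the segment from $x^*$ to $x$ to a differentiable curve in $\mathcal D$ starting at $\lambda^*$. Stationarity gives $\nabla g(x^*)^T(x-x^*)\ge0$, and convexity gives $g(x)\ge g(x^*)$. ∎
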